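# An approximability threshold for the $(r|p)$-centroid problem in the plane

Claude

*Autonomous unpublished manuscript*

**Keywords:** Competitive facility location; Leader–follower; Voronoi game; Hardness of approximation; Approximation scheme

**Abstract.** A leader and then a follower open $p$ and $r$ facilities anywhere in the Euclidean plane, and each of $n$ weighted clients goes to the nearest facility. The $(r|p)$-centroid problem asks for a solution of the leader with the largest guaranteed market share. We show that its approximability changes abruptly at $r/p=1$. For every fixed ratio $r/p<1$ there is a polynomial-time approximation scheme. For every fixed ratio strictly between 1 and 2, approximation within $n^{1-\varepsilon}$ is NP-hard, even for unit demands. The hard instances have exponentially large coordinates. For clients on a $\Delta\times\Delta$ grid we give an $O(\log\Delta)$-approximation for all $p$ and $r$, and we show that the factor $(\log\Delta)^{1-\varepsilon}$ is NP-hard to achieve. On grids of polynomial size, the scheme runs in quasi-polynomial time for every fixed ratio below 2, including $r=p$. It also returns a nearly tight upper bound on the optimum.

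## 1. Introduction

This paper deals with a location game of two firms in the Euclidean plane. The demand is concentrated at $n$ points, called clients. The leader chooses $p$ arbitrary points for his facilities. The follower sees this choice and answers with $r$ points. Every client then goes to the nearest facility, and ties are resolved in favor of the leader. The leader wants to keep as much demand as possible against the best answer. Since Hakimi [1], this is known as the $(r|p)$-centroid problem. In computational geometry it is called the one-round discrete Voronoi game.

The case $p=r=1$ is polynomially solvable [2], and so is the case of any fixed $p$ and $r$ [3]. If $p$ and $r$ are part of the input, the problem is $\Sigma_2^P$-hard [3,4]. These reductions concern exact solutions. Polynomial lower bounds on the approximation ratio are known for minimizing the follower's share on general graphs [5], but they do not apply to the plane.

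Instances of the planar problem are therefore solved by heuristics [6,7]. Davydov, Kochetov and Carrizosa [7] use Helly's theorem to relocate one facility optimally and build a local search on this move. For $p=r=10$ their solutions keep 34–42% of the market. They expect that better solutions exist, and they ask for an upper bound on the global maximum. The underlying question is how close to the optimum an efficient method can get. For general $p$ and $r$, the only guarantees known to us come from worst-case bounds for one facility of the follower [8,9]. They give the leader roughly a fraction $1-21r/p$ of the market and are void unless $r$ is much smaller than $p$.

In this paper we answer the question for every fixed ratio $r/p$ other than 1. The problem is trivial for $r\ge 2p$. For $r<2p$ and clients on an integer grid of side $\Delta$, we prove the following.

- For every fixed ratio $r/p\in(1,2)$, it is NP-hard to approximate the leader's share within $(n+\log\Delta)^{1-\varepsilon}$, even for unit demands (Theorem 1). This is the main result. The reduction uses exponentially large $\Delta$.
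- The ratio $O(\min\{n,\log\Delta\})$ is achievable in polynomial time (Theorem 2). Thus the hardness bound is essentially tight in both parameters.
- For every fixed ratio $r/p<1$, there is a polynomial-time approximation scheme. If $\Delta$ is polynomial in $n$, the scheme takes quasi-polynomial time for every fixed ratio $r/p<2$, in particular for $r=p$. It returns both a solution and an upper bound with relative error $\varepsilon$ (Theorem 4).

The difficulty in proving a large gap is that the leader is free to go anywhere. He can occupy a heavy client or the center of a dense cluster, and thereby secure a large share whatever the instance encodes. We avoid this by arranging all clients in geometric progressions. Then a facility of the leader is answered almost completely by one facility of the follower, unless it stands near one of a few prescribed points.

The algorithms combine several known ideas. These are the Helly argument of [7], the algebraic approach of [3], the nets of [8], geometric separators [10,11], and the separated clusters of Har-Peled and Rogge [12], who also use geometric progressions as extremal examples. A threshold for the follower's marginal gain is used for problems on a line in [3,13].

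The paper is organized as follows. Section 2 gives the model. Section 3 proves the hardness result. Section 4 bounds the leader's share from below. Section 5 discretizes the subproblem for several facilities, and Section 6 presents the approximation scheme. Section 7 concludes.

## 2. Mathematical model

The clients are $n$ distinct points of $\{0,\dots,\Delta-1\}^2$, where $\Delta\ge2$ is a power of two. Every instance with rational coordinates takes this form after scaling and translation. Client $j$ has a positive integer demand, or weight, $w_j$. The total weight is $W$ and the input length is $L$. Logarithms are binary, and we assume $p<n$.

For a set $X$ of the leader's facilities, let $D_j(X)$ be the open disk with center $j$ and radius $d(j,X)$. A set $Y$ of the follower's facilities captures $j$ if and only if it meets $D_j(X)$. The leader's share and its optimal value are

$$F(X)=\min_{|Y|\le r}\ \sum\bigl(w_j \mid Y\cap D_j(X)=\varnothing\bigr),\qquad F^*=\max_{|X|\le p}F(X).$$

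An algorithm has *ratio* $R$ if it always returns $X$ with $F(X)\ge F^*/R$. The coordinates of $X$ may be real algebraic numbers in a standard representation.

We often use the following observation. For a vector $e$ and a small $\tau>0$, the point $x+\tau e$ is closer than $x$ to every client $j$ with $\langle j-x,e\rangle>0$. Let $W_p$ be the sum of the $p$ largest weights.

**Lemma 1.** *If $r\le 2p$, then $W_p\le F^*\le W_p+(2p-r)W/(2p)$.*

**Proof.** The leader gets $W_p$ by occupying the heaviest clients. For the upper bound, assign every client to a nearest point $x\in X$. Draw a line through $x$ that contains no client other than $x$. It divides the clients assigned to $x$, except one located at $x$, into two groups. Each group can be captured by one facility. The follower takes the $r$ heaviest of the $2p$ groups. □

In particular, $F^*=W_p$ for $r\ge2p$. From now on $r<2p$.

## 3. Hardness of approximation

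**Theorem 1.** *Fix $\varepsilon\in(0,1)$ and a rational $\rho\in(1,2)$. Unless P = NP, no polynomial-time algorithm has ratio $(n+\log\Delta)^{1-\varepsilon}$, or estimates $F^*$ within this factor, on the instances with unit demands and $r=\rho p$. The same holds with $r=p+\lceil p^{1/k}\rceil$ in place of $r=\rho p$, for every fixed integer $k\ge2$.*

We reduce from satisfiability, where every variable has one negative and two positive occurrences. This version is NP-complete by the standard transformation [14]. Replace the occurrences of a variable by separate copies, join the copies by a cycle of implications, and complement each copy that now has two negative occurrences.

In the instance below, the leader can tie down all but two facilities of the follower. The heights of these two facilities, one above and one below the horizontal axis, select a clause. They can attack the gadgets of all clauses except the selected one. So the follower needs a clause whose gadgets are not defended.

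Let the formula have $m$ clauses and $q$ variables, and put $G=m+1+3q$. Take any $p,r$ with
$$\min\{r-p,\ 2p-r\}\ge G+2,$$
and put $K=r-p-2$. Then $G\le K$ and $K+G\le p$. For an integer $N>2p^2$, define

$$M=4^N,\quad T=M^3,\quad E=T^{2m+2},\quad H=E^2,\quad \sigma=H^{-2},\quad \delta=H^{-7},$$

$$\alpha_i=T^{2i},\quad \beta_i=T^{2(m+1-i)}\quad(1\le i\le m),\qquad \alpha_0=\beta_{m+1}=1/H .$$

Note that $M>100p^2$ and $H\ge M^{24}$. We identify a point of the horizontal axis with its abscissa.

An *anchor* with origin $o$ consists of the clients
$$o+4^{-\nu}H^{-16},\qquad \nu=1,\dots,(p+1)N.$$
A *gadget* $g$ has a center $a_g$ on the axis and three parameters $u_g,v_g,h_g$. It consists of an anchor with origin $a_g-\delta$ and of the *upper*, *lower* and *right rays*

$$(a_g,\,4^\nu u_g),\qquad (a_g,\,-4^\nu v_g),\qquad (a_g+4^\nu h_g,\,0),\qquad \nu=0,\dots,N-1 .$$

The instance consists of the $G$ gadgets of Table 1 and of $K-G$ spare anchors with origins $-1,-2,\dots,-(K-G)$. All demands equal 1.

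**Table 1.** The gadgets. The variables are numbered $t=1,\dots,q$.

| Gadget | $a_g$ | $u_g$ | $v_g$ | $h_g$ |
|---|---|---|---|---|
| Control gadget $l=0,\dots,m$ | $l$ | $\alpha_l$ | $\beta_{l+1}$ | $H^{-6}$ |
| Negative occurrence of $t$, in clause $i$ | $tE$ | $H/(T\alpha_i)$ | $H/(T\beta_i)$ | $4\sigma$ |
| First positive occurrence of $t$, in clause $i$ | $tE-\sigma$ | $H/(T\alpha_i)$ | $H/(T\beta_i)$ | $H^{-6}$ |
| Second positive occurrence of $t$, in clause $i$ | $tE-2\sigma$ | $H/(T\alpha_i)$ | $H/(T\beta_i)$ | $H^{-6}$ |

All $u_g$ and $v_g$ lie in $[1/H,\,H/T^3]$. Distinct centers are at least $\sigma$ apart, and at least 1 apart unless they belong to the same variable. We have $2Mh_g<\sigma/4$, except for the negative gadgets. For these $2Mh_g<1/4$, and each of them is the rightmost gadget of its variable. Hence the intervals
$$I_g=[a_g-2\delta,\ a_g+2\delta+2Mh_g]$$
are pairwise disjoint.

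**Lemma 2.** *If the formula is satisfiable, then $F^*\ge N$.*

**Proof.** Fix a satisfying assignment. Call a gadget *active* if it is a control gadget or its literal is true. The leader occupies the centers of the active gadgets. At least $K$ facilities remain, and he distributes all of them among the $K$ anchors, at least one to each. In an anchor with $f$ facilities, he places them on the axis so that they separate its clients into $f+1$ blocks of at least $N$ clients each. Denote this solution by $X$.

For an active gadget $g$, let $U_g,V_g,P_g$ be the open disks of radii $Mu_g,Mv_g,Mh_g$ whose boundaries pass through $a_g$ and whose centers lie directly above, below and to the right of $a_g$. They contain the disks $D_j(X)$ of the upper, lower and right ray, respectively. Put $B_g=U_g\cup V_g$. Then

$$(\xi,\zeta)\in B_g\quad\Longrightarrow\quad(\xi-a_g)^2<H|\zeta|. \tag{1}$$

A *zone* is either the disk $P_g$ of an active gadget or the union of the disks $D_j(X)$ over one block of an anchor. The zones of an anchor lie within distance $H^{-16}$ of its origin and are separated by the vertical lines through its facilities. The zones of gadget $g$ project into $I_g$, with the anchor zones to the left of $a_g$ and $P_g$ to the right. So all zones are pairwise disjoint. Their number is $p+K=r-2$.

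Suppose that the follower leaves fewer than $N$ clients to the leader. Then he has a facility in every zone, and in both $U_g$ and $V_g$ for every active $g$. Choose one facility in each zone and call the other facilities *free*. There are at most two free facilities.

Let $g$ be active. By (1), no zone other than $P_g$ meets $B_g$. Indeed, a point $(\xi,\zeta)$ of such a zone satisfies one of the following.

- In an anchor zone, $|\xi-a_g|\ge\delta/2$ and $|\zeta|\le H^{-16}$.
- In $P_{g'}$ with $h_{g'}=H^{-6}$, we have $|\xi-a_g|\ge\sigma/2$ and $|\zeta|\le MH^{-6}$.
- In $P_{g'}$ for a negative gadget $g'$, we have $|\xi-a_g|\ge1/2$ and $|\zeta|\le4M\sigma$. Here we use that the positive gadgets of the same variable are not active.

The disks $U_g$ and $V_g$ are disjoint, so the facility chosen in $P_g$ lies in at most one of them. Therefore $B_g$ contains a free facility for every active $g$.

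Two open disks of radii $R,R'$ that touch the axis at $a,a'$ are disjoint if they lie on opposite sides of it, or if

$$4RR'\le(a-a')^2. \tag{2}$$

Since $\alpha_0=\beta_{m+1}=1/H$, this gives $B_0\cap B_m=\varnothing$ for the two extreme control gadgets. So there are exactly two free facilities, $y\in B_0$ and $y'\in B_m$. Let $i$ be the least index of a control gadget with $y'\in B_i$. Then $1\le i\le m$ and $y\in B_{i-1}$. It follows that
$$y\in U_0\cup V_{i-1},\qquad y'\in U_i\cup V_m .$$
The disks $U_0,U_i$ have radii at most $M\alpha_i$, and the disks $V_{i-1},V_m$ have radii at most $M\beta_i$.

Clause $i$ has an active gadget $g$. It satisfies $a_g-m\ge E/2$ and
$$4(M\alpha_i)(Mu_g)=4(M\beta_i)(Mv_g)=4H/M\le E^2/4 .$$
By (2), neither $y$ nor $y'$ lies in $B_g$. This is a contradiction. □

Now let $X$ be an arbitrary solution of the leader. A facility $x=(x_1,x_2)\in X$ is a *guard* of gadget $g$ if $|x-a_g|\le\delta$ and $x_1\ge a_g$. Declare a variable false if its negative gadget has a guard, and true otherwise.

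**Lemma 3.** *If this assignment violates a clause, then $F(X)\le2p^2$.*

**Proof.** Let clause $i$ be violated. The follower occupies the $K$ origins of the anchors and the points
$$z^+=(0,\alpha_i),\qquad z^-=(0,-\beta_i).$$
He has $p$ facilities left, one *reply* for each $x\in X$.

We say that a point $z=(\xi,\zeta)$ *covers* the upper ray of $g$ if
$$\zeta>4\delta\quad\text{and}\quad(\xi-a_g)^2+\zeta^2\le\tfrac32u_g\zeta .$$
In this case every client $j=(a_g,s)$ of the ray satisfies $|j-z|^2\le s^2-s\zeta/2<(s-\delta)^2$. So $j$ prefers $z$ to every facility within distance $\delta$ of $a_g$. For lower and right rays, covering is defined in the same way after a rotation about $a_g$, with $v_g$ or $h_g$ in place of $u_g$.

The point $z^+$ covers the upper ray of every control gadget $l\ge i$, because $\alpha_l\ge\alpha_i$ and $l^2\le\alpha_i^2/2$. It also covers the upper ray of every gadget of a clause $i'<i$, because there
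$$u_g\alpha_i\ge HT\ge(q^2+1)H\ge a_g^2+\alpha_i^2 .$$
In the same way, $z^-$ covers the lower rays of the control gadgets $l<i$ and of the gadgets of the clauses $i'>i$.

For every false variable $t$, select one guard of its negative gadget. The literal of this gadget is true, so it is not in clause $i$. Hence one of its vertical rays is already covered. The reply to the selected guard is $(tE+\sigma,\pm\sigma)$, on the side of the other vertical ray. This point covers the right ray of the negative gadget. It also covers the vertical rays on its own side in all three gadgets of $t$, since their parameters $u_g,v_g$ exceed 1.

All literals of clause $i$ are false. Thus its negative gadgets have no guards, and each of its positive gadgets has a vertical ray covered by one of these replies. We conclude that

$$\text{every gadget with a guard has a covered vertical ray.} \tag{3}$$

Let $Z$ be the set of the follower's facilities placed so far. For $x\in X$ put
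$$C(x)=\{j:\ |j-x|\le d(j,Z)\}.$$
A client kept by the leader belongs to $C(x)$ for its nearest facility $x$. Let $o(j)$ be the origin in the gadget or spare anchor of $j$. Every $j\in C(x)$ satisfies $|j-x|\le|j-o(j)|$. For a client $j=(a,s)$ of a vertical ray, this reads

$$(x_1-a)^2+x_2^2\le\delta^2+2sx_2. \tag{4}$$

We claim that if $|x-a_g|\le\delta$, then $C(x)$ contains only clients of $g$. For a vertical client of another gadget, (4) would give $(\sigma-\delta)^2\le\delta^2+2H\delta$, which is false. For a client $j=o(j)+s$ on the axis, we would have $x_1\in[o(j),o(j)+2s]$. This interval lies in $I_{g'}$ if $j$ belongs to gadget $g'$, and to the left of $-1/2$ if $j$ belongs to a spare anchor. Since $x_1\in I_g$, the claim follows.

For a selected guard $x$, all three rays of its gadget are covered. The clients of its anchor are closer to the origin than to $x$, because $x_1\ge a_g$. Hence $C(x)=\varnothing$.

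To every other facility $x$ the follower replies at $x+\tau e$, with $\tau$ small and $e$ chosen as follows.

*Case 1:* $C(x)$ contains no client of a lower ray. Take $e=(1,1)$.

*Case 2:* $C(x)$ contains clients of lower rays, but none of an upper ray. Take $e=(1,-1)$.

*Case 3:* $C(x)$ contains clients of both kinds. One of them has $sx_2\le0$, so (4) gives $|x-a_g|\le\delta$ for its gadget $g$. By the claim, $C(x)$ contains only clients of $g$. It meets both vertical rays of $g$, so neither is covered. By (3), $x$ is not a guard, that is, $x_1<a_g$. Take $e=(1,0)$. This reply is closer than $x$ to all vertical clients of $C(x)$.

Let $j\in C(x)$ be a client that still patronizes $x$, and let $o=o(j)$. Then $\langle j-x,e\rangle\le0$. In all three cases $\langle j-o,e\rangle\ge|j-o|$, so $|j-o|\le\langle x-o,e\rangle\le\sqrt2\,|x-o|$. Moreover, $|j-x|\le|j-o|$ implies $|x-o|\le2|j-o|$. Thus

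$$\tfrac12|x-o|\le|j-o|\le\sqrt2\,|x-o| .$$

In every anchor and every ray, the distances of consecutive clients from the origin differ by a factor of at least $3>2\sqrt2$. So $x$ keeps at most one client from each of the $K+3G\le2p$ anchors and rays. Summing over $X$ proves the lemma. □

**Proof of Theorem 1.** In each regime of the theorem we can choose admissible $p,r$ of size polynomial in $G$. The instance has $n\le2p^2N$ clients. All coordinates are integer multiples of $4^{-(p+1)N}H^{-16}$ and are at most $H$ in absolute value. After scaling, $\log\Delta=O(pN)$. Hence $n+\log\Delta\le cp^2N$ for an absolute constant $c\ge1$.

Choose $N$ polynomial in $p$ with $N^\varepsilon>2cp^4$. The construction takes polynomial time, and
$$N/(n+\log\Delta)^{1-\varepsilon}>2p^2 .$$
By Lemmas 2 and 3, $F^*\ge N$ if the formula is satisfiable and $F^*\le2p^2$ otherwise. So an estimate of $F^*$ within the stated factor decides satisfiability. For a satisfiable formula, an algorithm with the stated ratio returns $X$ with $F(X)>2p^2$. By Lemma 3, the guards of $X$ then give a satisfying assignment. □

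## 4. Lower bounds for the leader's share

The next lemma finds $p$ groups of clients such that no facility of the follower can attack two of them. Part (a) rests on a weighted form of the clustering result in [12].

**Lemma 4.** *(a) In polynomial time one can find $X$ with $F(X)\ge(2p-r)W/(384\,p\log\Delta)$.*

*(b) If $r<p$, then $F^*\ge(p-r)W/(338\,p)$.*

**Proof.** Put $\mu=W/(128\,p\log\Delta)$ for (a) and $\mu=W/(338\,p)$ for (b). If the clients with $w_j\ge\mu$ have total weight at least $W/2$, then $W_p\ge\min\{p\mu,W/2\}=p\mu$, which suffices in both parts. Otherwise we ignore these clients. The remaining weight exceeds $W/2$.

(a) Consider the half-open dyadic squares of sides $1,2,4,\dots,\Delta$. Call a square *heavy* if its weight is at least $\mu$. The largest square is heavy and no unit square is. So every client lies in a non-heavy quarter of a heavy square, and there are at least $W/(8\mu)=16p\log\Delta$ heavy squares. At least $16p$ of them have the same side $s$. Among these, choose $p$ squares whose row numbers agree modulo 4 and whose column numbers agree modulo 4. They are at least $3s$ apart.

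In every chosen square, open a facility at a centerpoint of its clients. This is a point such that every closed half-plane containing it carries at least one third of their weight [15]. A centerpoint lies in their convex hull, and one can be found among the clients and the intersections of lines through pairs of clients.

The disks of these clients have radii less than $3s/2$, so disks from different squares are disjoint. A square attacked by no facility of the follower gives the leader at least $\mu$. A square attacked by one facility gives him at least $\mu/3$. Thus a square attacked by $k$ facilities gives at least $(2-k)\mu/3$, and $F(X)\ge(2p-r)\mu/3$.

(b) A *group* is a pair $(x,S)$, where $x$ is a point and $S$ is a set of clients of weight at least $\mu$. Its disks are the closed disks with centers $j\in S$ and radii $|j-x|$. Its radius is the largest of these radii, and it is positive because $|S|\ge2$.

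Choose groups $(x_i,S_i)$ with radii $R_i$ one after another. Let $O_i$ be the open disk with center $x_i$ and radius $2R_i$. At step $i$, take a group of minimum radius among those whose disks avoid $O_1,\dots,O_{i-1}$. The minimum exists by compactness. The sets $S_i$ are disjoint, so the process stops after some number $k\ge1$ of steps.

Let $\Gamma$ consist of the points $x_i+R_i(a,b)$ for $i\le k$ and integers $|a|,|b|\le6$. Then $|\Gamma|\le169k$. A disk of radius at least $R_i$ that comes within distance $4R_i$ of $x_i$ contains a disk of radius $R_i$ lying within distance $6R_i$ of $x_i$. So it has a point of $\Gamma$ in its interior.

For $x\in\Gamma$, let $S$ be the set of clients for which $x$ is a nearest point of $\Gamma$. Suppose that $S$ has weight at least $\mu$. Then $(x,S)$ is a group, and its disks have no point of $\Gamma$ in their interiors. Since the process has stopped, one of these disks meets some $O_i$. Take the least such $i$. That disk has radius less than $R_i$, so $|x-x_i|<4R_i$. All disks of the group contain $x$, so all of them have radii less than $R_i$. This contradicts the choice made at step $i$.

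Hence $W/2<169k\mu$, that is, $k>p$. Let $X=\{x_1,\dots,x_p\}$. For $j\in S_i$ with $i\le p$, the disk $D_j(X)$ lies in $O_i$ and avoids $O_1,\dots,O_{i-1}$. So each facility of the follower attacks at most one of these groups, and $F(X)\ge(p-r)\mu$. □

**Theorem 2.** *For all $p$ and $r$, the ratio $\min\{n,\ 1+192\log\Delta\}$ is achievable in polynomial time.*

**Proof.** Compare $W_p$ with the bound of Lemma 4(a) and return the solution with the larger guarantee. Its ratio is at most $1+192\log\Delta$ by Lemma 1, and at most $n$ because $W_p\ge W/n$. □

## 5. Subproblem for several facilities of the leader

Let $J$ be a set of clients. Suppose that the leader already has a set $X_0$ of at most $p$ facilities, possibly empty, with rational coordinates of length polynomial in $L$. Let $f_J(X,s)$ be the weight in $J$ that $X_0\cup X$ keeps against the best $s$ facilities of the follower. For one added facility, a discretization is given in [7]. We extend the same Helly argument to several facilities.

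We need two known results. By Helly's theorem [15], a finite family of convex sets in the plane has a common point if every subfamily of at most three sets has one. Next, consider $b\ge2$ integer polynomials of bounded degree in $v$ variables. One can compute an algebraic point for each of their realizable sign vectors in time $b^{O(v)}$ times a polynomial in the length of the coefficients [16, Chapter 13].

**Lemma 5.** *Let $1\le t\le p$. In time $L^{O(t)}$ one can compute a list of sets $X'$ of at most $t$ points, together with the values $f_J(X',s)$ for $s\le2t$, with the following property. For every $X$ with $|X|\le t$, some listed $X'$ has $|X'|\le|X|$ and $f_J(X',s)=f_J(X,s)$ for all $s$.*

**Proof.** Fix $k\le t$ and treat the coordinates of $k$ new facilities as variables. The function $f_J(X,\cdot)$ depends only on which subfamilies of the disks $D_j(X_0\cup X)$ have a common point. By Helly's theorem, it suffices to know this for subfamilies of at most three disks.

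The squared radius of disk $j$ is the least of at most $k+1$ candidates: the number $d(j,X_0)^2$ and the squared distances from $j$ to the new facilities. Fix at most three clients and a candidate for each. The existence of a common point of their disks is a formula of constant size. After quantifier elimination, it depends on the signs of $O(1)$ polynomials of bounded degree.

Collect all these polynomials and the differences of the candidates of each client. We obtain $O(n^3t^3)$ polynomials in $2k$ variables, and we list one point for each sign vector. For a listed set, we compute the $O(n^2)$ faces of the arrangement of its circles and enumerate the choices of at most $2t$ faces by the follower. □

## 6. Approximation scheme

We spend a small part of the leader's facilities on splitting the market into independent parts. The first step follows the approach of [8].

**Lemma 6.** *For $0<\mu\le W$, one can find in polynomial time a set $X_0$ of at most $49W/\mu$ points such that every point of the plane lies in disks $D_j(X_0)$ of total weight less than $6\mu$.*

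**Proof.** While the remaining clients have weight at least $\mu$, find a smallest closed axis-parallel square that contains weight at least $\mu$ of them. Let $s\ge0$ be its side. Add to $X_0$ the concentric $7\times7$ grid with step $s/2$, and remove the clients of the square. There are at most $W/\mu$ steps.

Every closed disk $B$ of weight at least $\mu$ meets $X_0$. Indeed, consider the first step that removes a client of $B$. At this step $s$ is at most the diameter of $B$. So $B$ contains a closed disk of radius $s/2$ that contains this client, and the latter disk contains a point of the grid.

Now fix a point $y$. Divide the clients with $y\in D_j(X_0)$ among six sectors of angle $60^\circ$ with apex $y$. In one sector, let $j$ be the client farthest from $y$. The closed disk with center $j$ and radius $|j-y|$ contains all these clients of the sector and misses $X_0$. So their weight is less than $\mu$. □

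The second step is a weighted version of the separator theorem for disks [10]. The proof follows [11].

**Lemma 7.** *There is an absolute constant $c\ge10$ with the following property. Suppose that some clients are centers of nonempty open disks, and that every point lies in disks of total weight at most $\psi$. For $\eta\in(0,1)$, one can in polynomial time discard weight at most $\eta W$ and divide the rest of these clients into parts of weight at most $Q=c\psi/\eta^2$, so that disks from different parts are disjoint.*

**Proof.** Consider a set of these clients of weight $w>Q$. Take a smallest closed axis-parallel square that contains weight at least $w/10$ of them. Its half-side $s$ is positive, because every client has weight at most $\psi$.

Put $k=\lceil\sqrt{w/\psi}\,\rceil$ and $\gamma=s/(2k)$. Consider the concentric squares with half-sides $s+2\gamma i$ for $i=1,\dots,k$. Each of them is covered by nine squares of half-side less than $s$, so it contains weight between $w/10$ and $9w/10$.

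A disk of radius less than $\gamma$ meets at most one of the $k$ boundaries. So for one boundary, the weight of such disks meeting it is at most $w/k$. Every larger disk meeting this boundary contains a disk of radius $\gamma$ in its $2\gamma$-neighborhood. The neighborhood has area at most $64s\gamma$, so the larger disks have total weight at most $64s\gamma\psi/(\pi\gamma^2)\le41k\psi$.

Discard all disks that meet this boundary. Their weight is $O(\sqrt{w\psi})$. Continue recursively inside and outside the square. A split costs $O(\sqrt{\psi/w})$ per unit of weight, and the next set on a branch of the recursion has weight at most $9w/10$. The total cost is therefore $O(W\sqrt{\psi/Q})$, which is at most $\eta W$ for large $c$. □

The parts are now linked only by the budgets of the two players. We replace the follower's budget by a price $\lambda$ for each of his facilities. Given a rational $\eta\in(0,1)$, put

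$$\mu=\frac{49W}{\eta p},\qquad\psi=6\mu,\qquad Q=\frac{c\psi}{\eta^2},\qquad t=\Bigl\lceil\frac{294c}{\eta^4}\Bigr\rceil .$$

Then $pQ/t\le\eta W$. If $p>t$, we also have $\mu\le Q\le\eta W$.

**Decomposition algorithm.**

1. If $p\le t$, solve the problem exactly by Lemma 5 with $X_0=\varnothing$. Return an optimal solution and $\Lambda=F^*$.
2. Otherwise find $X_0$ by Lemma 6, so that $|X_0|\le\eta p$. Let $W_0$ be the weight of the clients located at points of $X_0$.
3. Apply Lemma 7 to the disks $D_j(X_0)$ of the other clients. Let $J_1,J_2,\dots$ be the parts.
4. For every part $J_i$, compute the list of Lemma 5. For each listed $X$ put $g_i(X,s)=f_{J_i}(X,s)$ for $s<t$, put $g_i(X,t)=0$, and define
$$\varphi_i(X,\lambda)=\min_{0\le s\le t}\bigl(g_i(X,s)+\lambda s\bigr).$$
5. Compute
$$\Lambda=W_0+\max\Bigl(\sum_i\varphi_i(X_i,\lambda)-\lambda r\Bigr), \tag{5}$$
where the maximum is over $\lambda\ge0$ and listed sets $X_i$ with $\sum_{i\ge1}|X_i|\le p-|X_0|$. Return $\Lambda$ and $X=X_0\cup X_1\cup X_2\cup\cdots$.

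**Theorem 3.** *The algorithm runs in time $L^{O(1/\eta^4)}$, and*
$$\Lambda\le F(X)\le F^*\le\Lambda+6\eta W .$$

**Proof.** We may assume $p>t$. For fixed sets $X_i$, the expression in (5) is concave and piecewise linear in $\lambda$, and it has slope $-r$ for large $\lambda$. So its maximum is attained at 0 or at a breakpoint of some $\varphi_i(X_i,\cdot)$. Over all lists there are $L^{O(t)}$ such values. For each of them, the best sets $X_i$ are found by dynamic programming over the parts and the number of facilities used. This gives the running time.

To prove $F(X)\ge\Lambda$, consider any answer of the follower. Let $s_i$ be the number of his facilities in the union of the disks $D_j(X_0)$, $j\in J_i$. These unions are disjoint, so $\sum s_i\le r$. No other facility captures a client of $J_i$. Thus the leader keeps in $J_i$ at least
$$f_{J_i}(X_i,s_i)\ge\varphi_i(X_i,\lambda)-\lambda s_i .$$
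For $s_i\ge t$ this holds because the right side is not positive. The leader also keeps $W_0$, and summation gives the bound.

To prove the last inequality, take an optimal solution with $p$ facilities and assign every client to a nearest facility. Replace the $|X_0|$ facilities with the least assigned weight by $X_0$, and call the result $\bar X$. Only clients of total weight at most $\eta W$ become farther from the leader. Hence $F(\bar X)\ge F^*-\eta W$.

Let $\bar X_i$ consist of the points of $\bar X$ that lie in some disk $D_j(X_0)$ with $j\in J_i$. These sets are pairwise disjoint and miss $X_0$. For $j\in J_i$ we have $d(j,\bar X)=d(j,X_0\cup\bar X_i)$.

Call a part *crowded* if $|\bar X_i|>t$. The crowded parts have total weight at most $pQ/t\le\eta W$. Put $X_i'=\varnothing$ for a crowded part. For any other part, let $X_i'$ be the listed set that Lemma 5 provides for $\bar X_i$. The sets $X_i'$ are feasible in (5).

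Consider the linear program that chooses for every $i$ a probability distribution of $s_i$ on $\{0,\dots,t\}$. It minimizes $\sum_i\mathbb E\,g_i(X_i',s_i)$ subject to $\sum_i\mathbb E\,s_i\le r$. By duality, its value is
$$\max_{\lambda\ge0}\Bigl(\sum_i\varphi_i(X_i',\lambda)-\lambda r\Bigr)\le\Lambda-W_0 .$$
The program has one equation per part and one further constraint. So in a basic optimal solution, all distributions except at most one are concentrated at a single value. Set $s_i=0$ in the exceptional part, at a cost of at most $Q\le\eta W$. We obtain integers $s_i$ with
$$\sum_i s_i\le r,\qquad\sum_i g_i(X_i',s_i)\le\Lambda-W_0+\eta W .$$

Fewer than $2p/t$ parts have $s_i=t$, and their total weight is at most $2\eta W$. In all other parts $g_i(X_i',s_i)=f_{J_i}(X_i',s_i)$. Let the follower answer $\bar X$ with the best $s_i$ facilities for each part $J_i$. Even if the leader keeps all discarded clients and all crowded parts, we get
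$$F(\bar X)\le W_0+2\eta W+\sum_i f_{J_i}(X_i',s_i)\le\Lambda+5\eta W .$$
Therefore $F^*\le\Lambda+6\eta W$. □

Define
$$\kappa=\min\Bigl\{\frac{p\log\Delta}{2p-r},\ \frac{p}{p-r}\Bigr\},$$
where the second term is present only if $r<p$.

**Theorem 4.** *For $r<2p$ and $\varepsilon\in(0,1)$, one can compute in time $L^{O((\kappa/\varepsilon)^4)}$ a solution $X$ with at most $p$ facilities and a number $\Lambda$ such that*
$$\Lambda\le F(X)\le F^*\le\Lambda/(1-\varepsilon).$$
*For fixed $\varepsilon$, the time is polynomial if $r\le\rho p$ with a fixed $\rho<1$. It is $L^{O(\log^4n)}$ if $r\le\rho p$ with a fixed $\rho<2$ and $\Delta$ is polynomial in $n$.*

**Proof.** By Lemma 4, $W\le384\,\kappa F^*$. Apply Theorem 3 with $\eta=\varepsilon/(2304\,\kappa)$. Then $F^*\le\Lambda+\varepsilon F^*$. □

## 7. Conclusions

We have determined the approximability of the leader's market share in the plane for every fixed ratio $r/p\ne1$. There is a polynomial-time approximation scheme below 1. Between 1 and 2, no polynomial-time method achieves the ratio $n^{1-\varepsilon}$ unless P = NP, so occupying the heaviest clients is essentially the best possible guarantee in terms of $n$. From 2 on, that solution is optimal.

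The hardness needs clients at very different scales. On grids of polynomial size, the case $r=p$ studied in [7] admits near-optimal solutions and nearly tight upper bounds in quasi-polynomial time. The exponents are large, and the scheme is not meant to compete with heuristics in practice.

Two questions remain open. We do not know whether the case $r=p$ has a polynomial-time approximation scheme, or even a constant ratio. We also do not know whether, for fixed ratios in $[1,2)$, the quasi-polynomial time on grids of polynomial size can be made polynomial.
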